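# From Fluid Stability to Stochastic Stability under Processor Sharing and Other Size-Blind Disciplines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the fluid-limit criterion for stability from head-of-the-line disciplines to all non-idling size-blind disciplines, including processor sharing (PS). Jobs may consist of several dependent tasks that are routed, replicated or cancelled. They arrive as a renewal process with unbounded interarrival times, and their total size only needs a finite mean. We prove that the system is positive recurrent if the fluid-scaled queue length reaches zero within a time proportional to the initial number of jobs plus work, uniformly in the initial state. Nothing is assumed about the limit of the workload, and size-blindness cannot be dropped. For Poisson arrivals and disciplines that guarantee each job a fixed fraction of an equal share, a stronger form of fluid stability gives the stationary queue length an exponential tail, even for heavy-tailed job sizes. In PS networks with continuous, scale-invariant allocations, both forms follow from the stability of a deterministic fluid model. As an application we obtain an insensitive sufficient stability condition for the monotonic networks in this class. It includes the sufficient condition conjectured by Raaijmakers, Borst and Boxma for redundancy systems.

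**Keywords:** fluid limit, stability, processor sharing, size-blind scheduling, heavy tails, redundancy

## 1. Introduction

Fluid limits are the standard tool for establishing the stability of queueing systems. One shows that a deterministic limit drains in finite time, and then invokes a general theorem to conclude that the stochastic system is positive recurrent. The second step is due to Rybko and Stolyar [19], Dai [7] and Stolyar [20]. Dai's theorem concerns head-of-the-line disciplines, in which at most one job per class is partially served. It excludes PS, as well as least-attained-service and preemptive last-come first-served.

*Raaijmakers et al.* [17] met this restriction in redundancy-$d$ systems with $N$ PS servers. They showed that the fluid model is stable when
$$\tilde\rho=\frac{d\lambda\,\mathbb E[\min\{X_1,\dots,X_d\}]}{N}<1,$$
and left the stability of the stochastic system as a conjecture. They identified the passage from fluid to stochastic stability, for general job sizes and disciplines that are not head-of-the-line, as the key remaining question.

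*Gromoll and Williams* [11] pointed out the same gap for bandwidth-sharing networks and derived a measure-valued fluid model, whose stability was studied in [16, 9]. *Lee* [14] deduced positive recurrence from fluid stability in that setting, for atomless job size distributions with
$$\lim_{r\to\infty}\ \sup_{a\ge0}\ \mathbb E\big[(X-a)\mathbf 1_{\{X-a>r\}}\mid X>a\big]=0. \tag{1}$$
This condition forces an exponentially bounded tail. *Anton et al.* [1] used it for redundancy systems with identical replicas. *Bramson* [4] treated max-min fairness with a Lyapunov function built for that policy. We are not aware of a general criterion that covers PS with heavy-tailed job sizes.

The obstacle is work that the fluid model does not see. If the scaled *workload* is known to vanish as well, the classical argument applies to any discipline. The fluid equations of a PS system, however, count *jobs*. On scale $n$, work of order $n$ can be held by $o(n)$ large jobs, which leave no trace in these equations. Condition (1) serves to exclude this possibility.

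The present paper removes the obstacle. Theorem 1 states that, for renewal arrivals with unbounded interarrival times and any non-idling size-blind policy, it suffices that the fluid-scaled queue length reaches zero. As in [7], the draining time must be uniform over normalized initial states. As in [17], the initial residual sizes are arbitrary.

Theorem 2 gives a conclusion that already fails for the first-come first-served M/G/1 queue. Suppose that arrivals are Poisson, that every job receives a fixed fraction of an equal share, and that the fluid limit is stable in a stronger sense that allows for $o(n)$ jobs of arbitrary size. Then the queue length has an exponential tail and the expected latency is finite, even for job sizes with infinite variance. Table 1 compares these results with earlier ones.

**Table 1.** Results that deduce stochastic properties from fluid stability.

| | Disciplines | Job sizes | Conclusion |
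|---|---|---|---|
| [7] | head-of-the-line | finite mean | positive recurrence |
| [8] | head-of-the-line | finite moment of order $p+1$ | queue length moment of order $p$ |
| [14] | bandwidth sharing | no atoms, (1) | positive recurrence |
| Theorem 1 | size-blind, non-idling | finite mean | positive recurrence |
| Theorem 2 | size-blind, fair | finite mean | exponential queue length moment (Poisson arrivals, strong fluid stability) |

The main idea is to shorten every initial job, in hindsight, to just above the service that it receives during a time window. A size-blind policy cannot notice this change. If the large jobs received little service, the shortened initial state is small, and fluid stability forces the queue to drain. Hence in every window either the queue drains or much of the hidden work is served. This dichotomy yields a Lyapunov function.

Section 2 describes the model. Section 3 proves Theorems 1 and 2. Section 4 verifies their hypotheses from the fluid equations of a PS network, and treats monotonic networks and redundancy systems. Section 5 lists some remaining questions.

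## 2. Model description

Jobs arrive at the epochs $0<t_1<t_2<\cdots$ of a renewal process, and we put $t_0=0$. The interarrival times have finite mean $1/\lambda$ and unbounded support. Job $k$ carries a mark $\zeta_k$, which consists of a *label* in a Polish space and a finite vector of positive *task sizes*. The marks are i.i.d. with law $F$ and independent of the arrival epochs. Within a mark, any dependence is allowed. Let $S_k$ be the sum of the task sizes of job $k$. We write $\zeta$ and $S$ for generic copies, and assume $\mathbb E[S]<\infty$.

A policy assigns service rates to unfinished tasks and may cancel tasks. A task completes when it has received its size in service. A job leaves when all its tasks have been completed or cancelled. Routing corresponds to serving the tasks of a job one after another. Redundancy corresponds to serving them simultaneously and cancelling the others at the first completion.

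The state $x$ records the jobs present, the residual sizes of their unfinished tasks, and all information used by the policy, such as labels, positions, ages and attained service. There is a single empty state. We assume that the state $x(t)$ is a measurable function of $x(0)$ and the input during $(0,t]$. Restarting from $x(t)$ with the shifted input reproduces the trajectory. Random decisions can be implemented through seeds in the labels. In particular, $(x(t_k))_{k\ge0}$ is a Markov chain.

Let $Q(x)$ be the number of jobs, and let $Q^x(t)$, or simply $Q(t)$, be the number at time $t$ when $x(0)=x$. Let $R_j$ be the total residual size of job $j$. It is non-increasing in time, and zero after the job has left. The norm of a state is
$$|x|=\sum_{j\text{ present}}(1+R_j).$$
For $e\ge0$, we write $|x|_e$ for this sum with its $\lfloor e\rfloor$ largest terms omitted.

**Definition 1.** A policy is *size-blind* if the following holds. Decrease some residual task sizes in a state $x$, keeping them positive. The result $x'$ is again a state. Under the same input, the systems started from $x$ and $x'$ serve, complete and cancel the same tasks during $[0,t]$, provided that in the first system every shortened task receives less than its shortened residual size during $[0,t]$.

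A policy is *non-idling* if, for some $c>0$, the total service rate is at least $c$ whenever the system is not empty. It is *fair* if, for some $c>0$, every job present is served at total rate at least $c/Q(t)$.

Every policy whose decisions do not use the residual sizes is size-blind. Every fair policy is non-idling.

**Definition 2.** The system is *stable* if, from every initial state, some arrival finds the system empty almost surely, and the expected time between two successive such arrivals is finite.

A stable system is thus a positive recurrent regenerative process.

## 3. Stability analysis

Section 3.1 defines two notions of fluid stability. Section 3.2 introduces the truncated system and derives a drift inequality. This inequality gives stability in Section 3.3 and exponential bounds in Section 3.4.

### 3.1. Fluid stability

**Definition 3.** The system is *fluid stable* if there is a $\tau\in(0,\infty)$ with the following property. For every $\delta>0$ there are events, with probability tending to one as $n\to\infty$, on which
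$$\min_{t\le \tau n}Q^x(t)\le\delta n\qquad\text{for all $x$ with }|x|\le n .$$

In words, every fluid limit of the queue length that starts with at most one unit of jobs plus work reaches zero by time $\tau$. It need not stay there.

**Example 1.** Consider one server with speed $s(Q)>0$, divided among the jobs in any size-blind way. Suppose that $\liminf_{Q\to\infty}s(Q)>\lambda\mathbb E[S]$. While $Q>\delta n$, the scaled workload decreases at a rate that is asymptotically bounded away from zero, independently of $\delta$. Hence the system is fluid stable. This argument says nothing about the work in a single initial job of size $n$, since the speed may be far below the load when $Q$ is small.

Derivations of fluid equations typically use only a law of large numbers for the input. For PS networks they also ignore any set of $o(n)$ jobs. The next definition records these two features. For a deterministic or random input, let
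$$\Pi_n=\frac1n\sum_{k\ge1:\ t_k\le\tau n}\delta_{(t_k/n,\,\zeta_k)} .$$

**Definition 4.** The system is *strongly fluid stable* if there is a $\tau\in(0,\infty)$ with the following property. Take any sequence of scales $n\to\infty$, any deterministic inputs for which $\Pi_n$ converges weakly to $\lambda\,\mathrm dt|_{[0,\tau]}\otimes F$, and any initial states with $|x_n|_{e_n}\le n$, where $e_n=o(n)$. Then $\min_{t\le\tau n}Q^{x_n}(t)/n\to0$.

It is convenient to measure time by the number of arrivals. Put $\beta=1/(6\lambda\tau)$.

**Lemma 1.** *Strong fluid stability implies fluid stability. Suppose that the system is fluid stable, and let $\delta>0$ and $\varepsilon=0$. Then there are events $E_\ell$, determined by the input and with $\mathbb P(E_\ell)\to1$, on which*
$$\min_{1\le k\le\ell}Q^x(t_k)\le\delta\ell\qquad\text{for all $x$ with }|x|_{\varepsilon\ell}\le3\beta\ell. \tag{2}$$
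*Under strong fluid stability and Poisson arrivals, this holds for some $\varepsilon>0$, with $\mathbb P(E_\ell^c)$ exponentially small in $\ell$.*

*Proof.* Assume strong fluid stability and fix $\delta'>0$. There are $\varepsilon'>0$, $n_0$ and a weak neighborhood $\mathcal N$ of the limit measure such that
$$n\ge n_0,\quad \Pi_n\in\mathcal N,\quad |x|_{\varepsilon'n}\le n\quad\Longrightarrow\quad\min_{t\le\tau n}Q^x(t)\le\delta'n .$$
Otherwise, since the weak topology is metrizable, we could select a sequence that violates Definition 4.

We may take $\mathcal N$ to be defined by finitely many bounded continuous test functions. The law of large numbers gives $\mathbb P(\Pi_n\in\mathcal N)\to1$, which proves the first claim. For Poisson arrivals, each test function gives a compound Poisson sum with bounded jumps. Hence $\mathbb P(\Pi_n\notin\mathcal N)$ is exponentially small.

To obtain (2), take $n=\lceil3\beta\ell\rceil$, $\delta'=\delta/(6\beta)$ and, in the strong case, $\varepsilon=3\beta\varepsilon'$. Since $\tau n\le\ell/(2\lambda)+\tau$, we have $t_\ell>\tau n$ except with exponentially small probability. If $Q^x(t)\le\delta'n$ for some $t<t_\ell$, then the queue length at the next arrival epoch is at most $\delta'n+1$. This is at most $\delta\ell$ for large $\ell$. ∎

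### 3.2. Truncated system

The next lemma is the only place where size-blindness is used.

**Lemma 2.** *Let the policy be size-blind. Fix an input, a state $x$, a time $t$, a set $\mathcal J$ of initial jobs and a number $h>0$. There is a state $x'$, obtained from $x$ by shortening jobs in $\mathcal J$, such that $Q^{x'}=Q^x$ on $[0,t]$ and the residual sizes $R'_j$ in $x'$ satisfy*
$$\sum_{j\in\mathcal J}R'_j\le\sum_{j\in\mathcal J}\big(R_j(0)-R_j(t)\big)+h .$$

*Proof.* Consider an unfinished task of a job in $\mathcal J$. Let $r$ be its residual size and $s$ the service it receives during $[0,t]$. Replace $r$ by $\min\{r,s+h'\}$, where $h'>0$. Every shortened task receives less than its new residual size, so the two systems have the same departures during $[0,t]$. The tasks of job $j$ together receive at most $R_j(0)-R_j(t)$. There are finitely many tasks, so the bound holds for small $h'$. ∎

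The state $x'$ depends on the input. This is allowed, because (2) holds for all initial states simultaneously.

We now construct the Lyapunov function. Put
$$a=2+\mathbb E[S],\qquad b=1+a/\beta .$$
Choose $K\ge1$ such that $b\,\mathbb E[(S-K)^+]<\beta/4$, and put $\delta=\beta/(12(1+K))$. Let $\varepsilon$ and $E_\ell$ be given by Lemma 1 for this $\delta$. For a second threshold $L\in(K,\infty]$, define
$$U(x)=\sum_j(1+R_j\wedge K),\qquad H(x)=\sum_j(R_j\wedge L-K)^+,\qquad Z(x)=\#\{j:R_j>L\},$$
where $j$ runs over the jobs present, and
$$V=U+bH .$$
Thus $U$ is comparable to the queue length, $H$ is the hidden work up to level $L$, and $Z$ counts the jobs beyond that level. The constants $b,K,\delta,\varepsilon$ do not depend on $L$.

Let $G_\ell$ be the event that $E_\ell$ occurs and that
$$\sum_{k\le\ell}(1+S_k\wedge K)\le a\ell,\qquad b\sum_{k\le\ell}(S_k\wedge L-K)^+\le\frac{\beta\ell}4 . \tag{3}$$
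By Lemma 1 and the law of large numbers, $\mathbb P(G_\ell)\to1$.

**Lemma 3.** *Let the policy be size-blind and the system fluid stable. Suppose that $U(x)\le\beta\ell$ and $Z(x)\le\varepsilon\ell$. On $G_\ell$, the inequality*
$$V(x(t_k))-V(x)\le-U(x)+\frac{\beta\ell}2 \tag{4}$$
*holds in each of the following cases:*

*(i) $1\le k\le\ell$ and $Q(t_k)\le3\delta\ell$;*

*(ii) $k=\ell$ and $Q(t_i)>\delta\ell$ for all $1\le i\le\ell$.*

*Proof.* In case (i), $U(x(t_k))\le3\delta(1+K)\ell=\beta\ell/4$. By (3), $bH$ has increased by at most $\beta\ell/4$. This gives (4).

In case (ii), let $\mathcal J$ be the set of initial jobs with $R_j\le L$. The hidden work that they lose during the window is
$$B=\sum_{j\in\mathcal J}\big[(R_j(0)-K)^+-(R_j(t_\ell)-K)^+\big].$$
Apply Lemma 2 with $t=t_\ell$ and $h=\beta\ell$. At most $\varepsilon\ell$ initial jobs lie outside $\mathcal J$. Using $R=R\wedge K+(R-K)^+$, we find
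$$|x'|_{\varepsilon\ell}\le\sum_{j\in\mathcal J}(1+R'_j)\le U(x)+B+\beta\ell\le B+2\beta\ell .$$
The system started from $x'$ has the same queue lengths as the original one, and these exceed $\delta\ell$ at $t_1,\dots,t_\ell$. By (2), $|x'|_{\varepsilon\ell}>3\beta\ell$. Hence $B>\beta\ell$, and (3) gives
$$V(x(t_\ell))-V(x)\le a\ell-bB+\frac{\beta\ell}4\le-\beta\ell+\frac{\beta\ell}4 .$$
Since $U(x)\le\beta\ell$, this implies (4). ∎

### 3.3. Stability of the stochastic system

**Theorem 1.** *In the model of Section 2, let the policy be size-blind and non-idling. If the system is fluid stable, then it is stable.*

*Proof.* We first show that the queue length is bounded at a positive fraction of the arrival epochs. We then rule out that a bounded number of very large jobs keeps the system from emptying.

*Step 1: bounded queue length.* We use windows of state-dependent length, as in [15, 7]. Take $L=\infty$ and $\varepsilon=0$, so that $Z=0$. Let $m$ be a large integer.

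From a state with $U(x)>m$, put $\ell=\lceil U(x)/\beta\rceil$ and end the window at arrival number
$$\kappa=\min\{k\ge1:Q(t_k)\le\delta\ell\}\wedge\ell . \tag{5}$$
Write $\Delta V=V(x(t_\kappa))-V(x)$. On $G_\ell$, Lemma 3 gives $\Delta V\le-\beta\ell/2+\beta$. In all cases, $\Delta V\le\sum_{k\le\ell}(1+bS_k)$. These sums, divided by $\ell$, are uniformly integrable, and $\mathbb P(G_\ell)\to1$. Hence, if $m$ is large enough,
$$\mathbb E_x[\Delta V]\le-\beta\ell/4\le-\beta\,\mathbb E_x[\kappa]/4 .$$

From a state with $U(x)\le m$, put $\kappa=1$. With $C_0=1+b\mathbb E[S]+\beta/4$, and since $Q\le U$, every state satisfies
$$\mathbb E_x[\Delta V+\beta\kappa/4]\le C_0\mathbf 1_{\{Q(x)\le m\}} .$$
Apply this inequality to consecutive windows, using the strong Markov property, and sum over the windows that begin before arrival $n$. There are at most $n$ of them, and together they contain at least $n$ arrivals. Since $V\ge0$,
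$$\frac{\beta n}4\le V(x)+C_0\sum_{k<n}\mathbb P_x(Q(t_k)\le m).$$
With $p=\beta/(8C_0)$, every initial state therefore satisfies
$$\liminf_{n\to\infty}\frac1n\sum_{k<n}\mathbb P_x(Q(t_k)\le m)\ge2p . \tag{6}$$

*Step 2: bounded workload.* Put $K_0=0$. For $i=1,\dots,m$ in turn, let
$$p_i=\mathbb P\big(t_1>(mK_{i-1}+1)/c\big)>0,$$
and choose $K_i\ge K_{i-1}+1$ such that $\mathbb E[(S-K_i+1)^+]\le p\,p_i/m$.

Let $\mathcal D_i$ be the set of states with at most $m$ jobs, no $R_j$ in $(K_{i-1},K_i]$, and some $R_j>K_i$. If $Q(x)\le m$ and some $R_j>K_m$, then the other jobs miss at least one of these $m$ intervals. So $x$ belongs to some $\mathcal D_i$.

Suppose that $x(t_k)\in\mathcal D_i$. With probability $p_i$, the next interarrival time exceeds $(mK_{i-1}+1)/c$. Before the next arrival, the system then either empties or provides at least $mK_{i-1}+1$ units of service. The jobs with $R_j\le K_{i-1}$ absorb at most $mK_{i-1}$ units. In both cases the jobs with $R_j>K_i$ together lose at least one unit of residual size. Thus $\sum_j(R_j-K_i+1)^+$ decreases by at least one.

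This sum is non-negative and increases only at arrivals. Hence
$$p_i\sum_{k<n}\mathbb P_x(x(t_k)\in\mathcal D_i)\le|x|+n\,\mathbb E[(S-K_i+1)^+]\le|x|+\frac{n\,p\,p_i}{m}.$$
Dividing by $np_i$, summing over $i$ and using (6), we obtain
$$\liminf_{n\to\infty}\frac1n\sum_{k<n}\mathbb P_x\big(Q(t_k)\le m,\ R_j(t_k)\le K_m\text{ for all }j\big)\ge p .$$

From such a state, the next arrival finds the system empty with probability at least $p_*=\mathbb P(t_1>mK_m/c)>0$. So the expected number of the first $n$ arrivals that find the system empty is at least $(pp_*-o(1))n$.

In particular, from every state some arrival finds the system empty with probability at least $pp_*$. By the Markov property and Lévy's zero-one law, this probability is one. The indices of these arrivals form a delayed renewal sequence. By the elementary renewal theorem, their mean spacing is at most $1/(pp_*)$. Wald's identity shows that the mean time between them is finite. ∎

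Theorem 1 fails without size-blindness, even for one server.

**Example 2.** Let arrivals be Poisson with rate $1$, and let $\mathbb P(S>z)=z^{-3}$ for $z\ge1$, so that the load is $3/2$. Let $r$ be the residual size of the oldest job. That job is served only when it is alone, and the others are served in order of arrival. The speed is $1/2$ when $Q\le\sqrt r$, and $2$ otherwise.

This policy is non-idling. It is also fluid stable, with $\tau=3$. Indeed, $r=O(n)$ during $[0,3n]$ with high probability, so the speed is $2$ while $Q>\delta n$, and the argument of Example 1 applies.

Now let a busy period begin with a job of large size $z$. With probability $1-e^{-1}$ another job arrives within one time unit. Call its arrival time $0$, and note that $r\ge z-2$ at that time. Let $A(s,t)$ count the arrivals in $(s,t]$. Suppose that the oldest job is next alone at time $t$. Since all sizes are at least $1$, there are two possibilities.

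- The speed has been $1/2$ throughout, and $1+A(0,t)\le t/2$.
- The speed last dropped at some time $s$, and $\sqrt{z-2}-2+A(s,t)\le(t-s)/2$.

The process $A(0,t)-t/2$ has positive drift. So with a fixed positive probability the first inequality holds for no $t$. By Lundberg's inequality and a union bound, the second holds for some $s\le z^3$ with probability $O(z^3e^{-c'\sqrt z})$, where $c'>0$. The busy period therefore exceeds $z^3$ with probability bounded away from zero. Since $\mathbb E[S^3]=\infty$, its mean is infinite.

### 3.4. Queue length and latency

In the M/G/1 PS queue, the queue length is geometric for every job size distribution, and the latency inherits a regularly varying job size tail [21]. The next theorem shows that upper bounds of this form follow from strong fluid stability and fairness. Let $Q$ be the stationary number of jobs. Let $T$ be the latency of a job with mark $\zeta$ and total size $S$ that arrives in steady state.

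**Theorem 2.** *In the model of Section 2, let arrivals be Poisson and let the policy be size-blind and fair. If the system is strongly fluid stable, then it is stable, and there are $\theta>0$ and $C<\infty$ such that*
$$\mathbb E\big[e^{\theta Q}\big]\le C,\qquad \mathbb E\big[e^{\theta T/(1+S)}\,\big|\,\zeta\big]\le C .$$
*In particular, $\mathbb E[T]<\infty$. If $S$ is regularly varying, then $\mathbb P(T>z)=O(\mathbb P(S>z))$.*

The proof uses an exponential drift bound in the manner of Hajek [13]. The windows are chosen so that every job gains a fixed amount of service in each. This is a discrete version of the time change that relates PS queues to branching processes [10].

*Proof.* Stability follows from Lemma 1 and Theorem 1. Take $\varepsilon>0$ as in Lemma 1, and put
$$\alpha=\frac\beta\varepsilon,\qquad\gamma=\frac{c}{4\lambda(1+\beta)} .$$
Choose a finite $L>K$ such that
$$\alpha\,\mathbb E\big[\lceil S/\gamma\rceil\mathbf 1_{\{S>L\}}\big]\le\beta/32 . \tag{7}$$
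Each job contributes at most $\Psi=1+bL$ to $V$. Below, $C$ denotes constants that may change between occurrences. Inequalities involving $\theta$ hold for all sufficiently small $\theta>0$, uniformly in the state and the window index.

*Step 1: the windows.* Put $h=\lceil\delta\ell\rceil$. Let $G'_\ell$ be the event that $G_\ell$ occurs, that $t_\ell\ge\ell/(2\lambda)$, and that $t_{k+h}-t_k\ge h/(2\lambda)$ for all $k\le\ell$. The summands in (3) are now bounded. By Lemma 1 and Chernoff bounds, there are $I>0$ and an integer $\ell_0\ge1/\delta$ such that
$$\mathbb P(G'_\ell)\ge1-e^{-I\ell},\qquad\ell\ge\ell_0 . \tag{8}$$

Starting from a state $x$, put
$$\ell=\lceil U(x)/\beta+Z(x)/\varepsilon\rceil+\ell_0 ,$$
so that the hypotheses of Lemma 3 hold. With $\kappa$ as in (5) and $c/0=\infty$, define
$$\nu=\min\Big\{k\ge\kappa:\int_0^{t_k}\frac{c\,\mathrm dt}{Q(t)}\ge\gamma\Big\},\qquad \bar\nu=\min\Big\{k\ge\ell:t_k\ge\frac k{2\lambda}\Big\}.$$
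The window ends in the state $x^+=x(t_\nu)$. By fairness, every initial job has by then left or lost at least $\gamma$ units of residual size.

During $[0,t_{\bar\nu}]$ we have $Q\le(1+\beta)\bar\nu$, which implies $\nu\le\bar\nu$. Note that $\bar\nu$ is independent of the marks of the arriving jobs.

On $G'_\ell$ we have $\bar\nu=\ell$, and (4) holds at $k=\nu$. To see this, distinguish two cases.

- If $Q(t_\kappa)>\delta\ell$, then $\kappa=\nu=\ell$, and case (ii) of Lemma 3 applies.
- Otherwise $Q\le\delta\ell+h\le2h$ during $[t_\kappa,t_{\kappa+h}]$. The integral of $c/Q$ over this interval is at least $c/(4\lambda)\ge\gamma$. Hence $\nu\le\kappa+h$ and $Q(t_\nu)\le\delta\ell+h\le3\delta\ell$, so case (i) applies.

Put $J=0$ on $G'_\ell$ and $J=\bar\nu$ otherwise. We have $U(x)\ge\beta(\ell-\ell_0-1)-\alpha Z(x)$, and $V$ increases by at most $\Psi\bar\nu$ during the window. On every sample path, therefore,
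$$V(x^+)-V(x)\le-\frac{\beta\bar\nu}2+\alpha Z(x)+\beta(\ell_0+1)+(\Psi+\beta)J . \tag{9}$$

Moreover, $\mathbb P(J>k)\le e^{-Ik}$ for every integer $k\ge0$. For $k<\ell$ this follows from (8). For $k\ge\ell$, the event $\{\bar\nu>k\}$ implies $t_k<k/(2\lambda)$, and (8) applies with index $k$. Thus $\mathbb E[e^{IJ/2}]$ is bounded uniformly in $x$, and Jensen's inequality gives
$$\mathbb E[e^{uJ}]\le e^{Cu},\qquad 0\le u\le I/2 . \tag{10}$$

*Step 2: the jobs above level $L$.* A job of size $S>L$ contributes to $Z$ in at most $\lceil S/\gamma\rceil$ windows. We charge these contributions in advance, at its arrival. Put
$$g_i=\frac{16\alpha}{\beta}\,\mathbb P(S>L,\ \lceil S/\gamma\rceil\ge i),\qquad i\ge1,$$
so that $\sum_ig_i\le1/2$ by (7). Let $\xi=1/(8\Psi)$ and $v_m=(1-\xi)^m$ for $m\ge0$. Extend both sequences by zero to all integers, and define $w=\sum_{k\ge0}g^{*k}*v$, where $*$ denotes convolution. Then $w_m=0$ for $m<0$, and
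$$w_0=1,\qquad g*w\le w,\qquad w_m\ge(1-\xi)w_{m-1},\qquad \bar w:=\sum_mw_m<\infty . \tag{11}$$
The third property holds for $v$ and is preserved by convolution.

For $m\ge0$, which stands for the number of windows still to go, define
$$f_m(r)=\alpha\mathbf 1_{\{r>L\}}\sum_{i=1}^{\lceil r/\gamma\rceil}w_{m-i},\qquad Y_m(x)=w_mV(x)+\sum_jf_m(R_j).$$
The function $f_m$ is non-decreasing, and (11) gives
$$0\le f_m\le\alpha\bar w,\qquad \mathbb E[f_m(S)]\le\frac{\beta w_m}{16},\qquad Y_0\ge Q,\qquad Y_m\le(\Psi+\alpha)\bar w\,Q . \tag{12}$$

We compare $Y_m(x^+)$ with $Y_{m+1}(x)$. For an initial job with $R_j>L$, the integer $\lceil R_j/\gamma\rceil$ drops by at least one during the window. Hence
$$f_m(R_j(t_\nu))\le f_{m+1}(R_j(0))-\alpha w_m .$$
Summed over these jobs, this cancels the term $\alpha Z(x)$ in (9) after multiplication by $w_m$. Furthermore,
$$(w_m-w_{m+1})V(x)\le\xi w_m\Psi U(x)\le w_m\beta\bar\nu/8 .$$
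Arriving job $k$ adds at most $f_m(S_k)$ to the sum in $Y_m$. Altogether,
$$Y_m(x^+)-Y_{m+1}(x)\le\sum_{k\le\bar\nu}\Big(f_m(S_k)-\frac{\beta w_m}8\Big)+w_m\big[\beta(\ell_0+1)+(\Psi+\beta)J\big]. \tag{13}$$

If $2\theta\alpha\bar w\le1$, then (12) gives
$$\mathbb E[e^{2\theta f_m(S)}]\le1+4\theta\,\mathbb E[f_m(S)]\le e^{\theta\beta w_m/4}.$$
Since $\bar\nu$ is independent of the marks, the exponential of $2\theta$ times the sum in (13) has mean at most one. The Cauchy–Schwarz inequality and (10) now yield
$$\mathbb E_x\big[e^{\theta Y_m(x^+)}\big]\le e^{\theta Y_{m+1}(x)+C\theta w_m}.$$
Let $x_m$ be the state after $m$ windows. Iterating the last inequality, and using (12) and $\bar w<\infty$, we obtain
$$\mathbb E_x\big[e^{\theta Q(x_m)}\big]\le e^{C\theta(1+Q(x))}\qquad\text{for all $m$ and $x$}. \tag{14}$$

*Step 3: steady state.* For the window that starts in $x_m$, let $\bar\nu_m$ be the value of $\bar\nu$ and let $T_m$ be the duration. In any window, $\bar\nu\le\ell+J$ and $\ell\le C(1+Q(x))$. Optional stopping of the non-negative martingale $e^{2\theta t_k}(1-2\theta/\lambda)^k$ and the Cauchy–Schwarz inequality give
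$$\mathbb E[e^{\theta t_{\bar\nu}}]^2\le\mathbb E[(1-2\theta/\lambda)^{-\bar\nu}].$$
Together with (10) and (14), these facts imply
$$\mathbb E_x\big[e^{\theta\bar\nu_m}\big]\le e^{C\theta(1+Q(x))},\qquad \mathbb E_x\big[e^{\theta T_m}\big]\le e^{C\theta(1+Q(x))}. \tag{15}$$

Start from the empty state. The first $n$ arrivals belong to the first $n$ windows, so
$$\sum_{k=1}^n\mathbb E\big[e^{\theta Q(t_k-)}\big]\le\sum_{m<n}\mathbb E\big[\bar\nu_me^{\theta(1+\beta)\bar\nu_m}\big]\le Cn .$$
By the ergodic theorem for regenerative processes, the queue length seen by an arrival in steady state has an exponential moment. Poisson arrivals see time averages, so $\mathbb E[e^{\theta Q}]\le C$.

Next, start the windows at the arrival of a job in steady state. Its mark is independent of the state it finds. Hence (15) and the bound just proved give $\mathbb E[e^{\theta T_m}\mid\zeta]\le C$ for all $m$. The job leaves within $\lceil S/\gamma\rceil$ windows. By convexity,
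$$\mathbb E\big[e^{\theta T/\lceil S/\gamma\rceil}\,\big|\,\zeta\big]\le C,$$
which gives the second assertion after decreasing $\theta$.

Finally, $\mathbb P(T>z)\le C\,\mathbb E[e^{-\theta z/(1+S)}]=C\,\mathbb P((1+S)\mathcal E>\theta z)$, where $\mathcal E$ is an independent unit exponential variable. Breiman's lemma [5, 6] states that multiplying a regularly varying variable by an independent positive variable with all moments finite changes its tail asymptotically by a constant factor. This proves the last assertion. ∎

**Remark 1.** Fluid stability and fairness alone do not suffice in Theorem 2. Take a unit-speed server with load in $(1/2,1)$ that gives half its capacity to the oldest job and shares the other half equally. A job of size $z$ that starts a busy period leaves the later jobs overloaded for at least $z$ time units. Their number grows linearly during this time, so the mean area under the queue length is at least of order $z^2$. Thus $\mathbb E[Q]=\infty$ when $\mathbb E[S^2]=\infty$.

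## 4. Processor-sharing networks

### 4.1. Fluid-limit model

A *PS network* has $M$ queues. Each job has one task, and its label is the queue that it joins. Jobs of class $i$ arrive at rate $\lambda_i>0$ and have generic size $S^{(i)}$. When the vector of queue lengths is $\boldsymbol q$, each is served at rate $\varphi_i(\boldsymbol q)$.

We assume that $\varphi_i$ is positive, finite and continuous on $\{\boldsymbol q\in\mathbb R_+^M:q_i>0\}$, and that $\varphi_i(r\boldsymbol q)=\varphi_i(\boldsymbol q)/r$ for $r>0$. This includes the bounding systems of [17] and the bandwidth-sharing policies of [11, Definition 2.1].

The values of $\varphi_i$ on $\{q_i=0\}$ do not affect the stochastic system. We allow any values in $[0,\infty]$ that preserve the scaling property and make $\varphi_i$ lower semicontinuous, for instance zero.

Such a policy is size-blind. It is also non-idling, because the total rate $q_i\varphi_i(\boldsymbol q)$ of a longest queue is bounded away from zero by scaling and compactness. Write $|\boldsymbol q|=\sum_iq_i$.

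**Definition 5.** Let $\mu_1,\dots,\mu_M$ be finite measures on $[0,\infty)$, describing the initial residual sizes. A function $\boldsymbol q:[0,\tau]\to\mathbb R_+^M$ is a *fluid solution* if each $q_i(t)-\lambda_it$ is non-increasing and there are additive interval functions $\eta_i(s,t)\in[0,\infty]$ such that
$$\eta_i(s,t)\ge\int_s^t\varphi_i(\boldsymbol q(u))\,\mathrm du,\qquad\text{with equality if }\inf_{[s,t]}q_i>0, \tag{16}$$
and
$$\begin{aligned}
q_i(t)&\le\mu_i\big([\eta_i(0,t),\infty)\big)+\lambda_i\int_0^t\mathbb P\big(S^{(i)}\ge\eta_i(s,t)\big)\,\mathrm ds,\\
q_i(t)&\ge\mu_i\big((\eta_i(0,t),\infty)\big)+\lambda_i\int_0^t\mathbb P\big(S^{(i)}>\eta_i(s,t)\big)\,\mathrm ds .
\end{aligned} \tag{17}$$
The *fluid model is stable* if, for some $\tau$, every fluid solution with $\sum_i\int(1+z)\,\mu_i(\mathrm dz)\le1$ satisfies $\inf_{t\le\tau}|\boldsymbol q(t)|=0$.

For atomless distributions and queue lengths bounded away from zero, (16) and (17) reduce to the integral equation of [17, Definition 1]. The inequalities accommodate atoms and empty queues.

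**Theorem 3.** *A PS network whose fluid model is stable is strongly fluid stable, and hence stable. If moreover arrivals are Poisson and, for some $c>0$, $\varphi_i(\boldsymbol q)\ge c/|\boldsymbol q|$ whenever $q_i>0$, then the conclusions of Theorem 2 hold.*

*Proof.* Strong fluid stability is established in the Appendix. The rest follows from Lemma 1 and Theorems 1 and 2. ∎

### 4.2. Monotonic networks and redundancy systems

Following [2], a PS network is *monotonic* if $\varphi_i(\boldsymbol q)\ge\varphi_i(\boldsymbol q')$ whenever $\boldsymbol q\le\boldsymbol q'$ and $q_i>0$. For these networks it suffices to find one state in which every queue receives more than its load.

**Theorem 4.** *Consider a monotonic PS network. Suppose that some $\boldsymbol q^*\in(0,\infty)^M$ satisfies*
$$\lambda_i\mathbb E[S^{(i)}]<q_i^*\varphi_i(\boldsymbol q^*),\qquad i=1,\dots,M .$$
*Then the network is stable. For Poisson arrivals, the conclusions of Theorem 2 hold.*

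*Proof.* Put $c_i=\varphi_i(\boldsymbol q^*)$ and $\|\boldsymbol q\|=\max_iq_i/q_i^*$. Monotonicity and scaling give $\varphi_i(\boldsymbol q)\ge c_i/\|\boldsymbol q\|$ when $q_i>0$, so the policy is fair. On $\{q_i=0\}$ we choose $\varphi_i(\boldsymbol q)=c_i/\|\boldsymbol q\|$. By Theorem 3, it suffices to bound $\tau$ for a normalized fluid solution with $\inf_{t\le\tau}|\boldsymbol q(t)|>0$.

Change time to $\sigma=\int_0^t\mathrm du/\|\boldsymbol q(u)\|$, which ranges over a finite interval $[0,\bar\sigma]$. Write $y(\sigma)=\|\boldsymbol q(t)\|$, so that $\tau=\int_0^{\bar\sigma}y(\sigma)\,\mathrm d\sigma$. By (16) and (17),
$$y(\sigma)\le G(\sigma)+\max_i\int_0^\sigma k_i(\sigma-u)\,y(u)\,\mathrm du, \tag{18}$$
where
$$G(\sigma)=\sum_i\frac{\mu_i([c_i\sigma,\infty))}{q_i^*},\qquad k_i(u)=\frac{\lambda_i\,\mathbb P(S^{(i)}\ge c_iu)}{q_i^*}.$$
These functions are non-increasing. By assumption, $\rho:=\max_i\int_0^\infty k_i<1$. Both $G(0)$ and $\int_0^\infty G$ are at most a constant $C$ that does not depend on the solution. Since $y$ is bounded, (18) gives $\sup y\le C/(1-\rho)$.

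Choose $u_0$ so large that the non-increasing function $k(u)=\sum_ik_i(\max\{u,u_0\})$ has integral at most $(1-\rho)/4$. Let $\bar y(\sigma)$ be the supremum of $y$ over $[\max\{\sigma,0\},\bar\sigma]$.

Apply (18) at a point $\sigma'\ge\sigma$. The part of the integral with $\sigma'-u\le u_0$ is at most $\rho\,\bar y(\sigma-u_0)$. In the remaining part, replace $k_i$ by $k$ and split the integral at $u=\sigma$. Taking the supremum over $\sigma'$ gives
$$\bar y(\sigma)\le G(\sigma)+\rho\,\bar y(\sigma-u_0)+\int_0^\sigma k(\sigma-u)\,\bar y(u)\,\mathrm du+\frac{1-\rho}4\,\bar y(\sigma).$$
Integration over $[0,\bar\sigma]$ yields
$$\tau\le\int_0^{\bar\sigma}\bar y(\sigma)\,\mathrm d\sigma\le\frac{2C}{1-\rho}\Big(1+\frac{u_0}{1-\rho}\Big).$$
Hence the fluid model is stable. ∎

We return to the redundancy-$d$ system of [17]. Each job sends replicas to $d$ of $N$ unit-speed PS servers, chosen uniformly at random, and leaves at the first completion. The replica sizes $X_1,\dots,X_d$ are positive, with an arbitrary joint distribution. Let $X_{\min}$ be their minimum.

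**Corollary 1.** *If $\tilde\rho=d\lambda\mathbb E[X_{\min}]/N<1$, then the redundancy-$d$ system with PS is stable. For Poisson arrivals, there are $\theta>0$ and $C<\infty$ with $\mathbb E[e^{\theta Q}]\le C$ and $\mathbb E[e^{\theta T/(1+X_{\min})}\mid X_{\min}]\le C$.*

*Proof.* We use the upperbound system of [17, Section 3.2]. It has one class for each of the $\binom Nd$ server sets. A job has size $X_{\min}$, and its service rate is the reciprocal of the largest queue length among its $d$ servers. This is a monotonic PS network. For $\boldsymbol q^*=(1,\dots,1)$ we have $\varphi_i(\boldsymbol q^*)=1/\binom{N-1}{d-1}$, while $\lambda_i=\lambda/\binom Nd$. The condition of Theorem 4 is therefore $\tilde\rho<1$.

Feed both systems with the same jobs, and give each initial job its smallest residual replica size in the upperbound system. As long as every job in the original system is also in the upperbound system, its smallest replica is served at least as fast as its counterpart. So no job can leave the upperbound system first. The original system is thus empty whenever the upperbound system is, and its queue length and latencies are no larger. ∎

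For Poisson arrivals, the stability assertion is Conjecture 2 of [17]. For regularly varying $X_{\min}$, the latency bound agrees with the tail index found in [18].

## 5. Conclusion

We have shown that fluid stability of the queue length implies positive recurrence for every non-idling size-blind policy, with finite-mean job sizes and renewal arrivals with unbounded interarrival times. Under Poisson arrivals, fairness and strong fluid stability, the queue length also has an exponential tail. For the PS networks of Section 4, both fluid hypotheses can be checked from the deterministic model (16)–(17).

Our results concern the implication from fluid stability to stochastic stability. The converse already fails for head-of-the-line networks [3], and we have not addressed the instability statement in Conjecture 1 of [17]. We have assumed a draining time that is uniform over normalized initial states. It would be interesting to know when it suffices that every fluid solution with finite work drains in finite time. Finally, the constants in Theorem 2 depend on the job size distribution. The near-insensitivity observed numerically in [17, 12] suggests asking when they can be chosen to depend on the mean sizes only.

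## Appendix: Proof of strong fluid stability in Theorem 3

The identification of the limit follows the usual argument; see the appendix of [17]. We give it here because we need it for deterministic inputs, and for initial states that may have atoms and lack uniform integrability.

Take $\tau$ from Definition 5, and suppose that Definition 4 fails for this $\tau$. Along a subsequence, we then have $\min_{t\le\tau n}Q^{x_n}(t)\ge\delta n$ for some $\delta>0$.

Let $\boldsymbol q^n(t)$ be the queue length vector at time $nt$, divided by $n$. Let $a_i^n(t)$ be the number of class-$i$ arrivals by time $nt$, divided by $n$. Then $a_i^n(t)\to\lambda_it$ uniformly on $[0,\tau]$. Let $\mu_i^n$ put mass $1/n$ at the residual size of each initial class-$i$ job, apart from the $o(n)$ jobs omitted in $|x_n|_{e_n}$. By the scaling property, the service per job in queue $i$ during $[ns,nt]$ is
$$\eta_i^n(s,t)=\int_s^t\varphi_i(\boldsymbol q^n(u))\,\mathrm du .$$

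*Convergent subsequences.* Since $\sum_i\int(1+z)\,\mu_i^n(\mathrm dz)\le1$, we may assume that $\mu_i^n\to\mu_i$ weakly on $[0,\infty)$. The limits satisfy the same bound.

The functions $q_i^n-a_i^n$ are uniformly bounded and non-increasing. By Helly's theorem, we may assume that $\boldsymbol q^n\to\boldsymbol q$ pointwise. Then $q_i(t)-\lambda_it$ is non-increasing and $|\boldsymbol q(t)|\ge\delta$.

Apply Helly's theorem, with values in $[0,\infty]$, to the monotone functions $\eta_i^n(\cdot,r)$ and $\eta_i^n(r,\cdot)$ for all rational $r$. Every interval of positive length contains a rational. By additivity, $\eta_i^n(s,t)$ converges along a diagonal subsequence, for all $s\le t$, to an additive function $\eta_i(s,t)$.

*Proof of (16).* The inequality follows from lower semicontinuity and Fatou's lemma. Suppose that $\inf_{[s,t]}q_i>0$. For $u\le u'$ we have
$$q_i^n(u)\ge q_i^n(u')-\big(a_i^n(u')-a_i^n(u)\big).$$
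Taking $u'$ in a sufficiently fine finite grid shows that $q_i^n$ is bounded away from zero on $[s,t]$, uniformly for large $n$. Continuity of $\varphi_i$ and bounded convergence then give equality.

*Proof of (17).* An initial class-$i$ job with residual size $z$ is present at time $nt$ exactly when $z>\eta_i^n(0,t)$. By weak convergence, every limit point of the scaled number of these jobs lies between $\mu_i((\eta_i(0,t),\infty))$ and $\mu_i([\eta_i(0,t),\infty))$. The omitted jobs contribute $o(1)$.

Similarly, a job of size $z$ that arrives at time $ns$ is present at time $nt$ exactly when $z>\eta_i^n(s,t)$. Fix a partition $0=s_0<\dots<s_m=t$. For $s\in(s_{l-1},s_l]$,
$$\eta_i^n(s_l,t)\le\eta_i^n(s,t)\le\eta_i^n(s_{l-1},t).$$
By the weak convergence of $\Pi_n$, every limit point of the scaled number of these jobs lies between
$$\lambda_i\sum_l(s_l-s_{l-1})\,\mathbb P\big(S^{(i)}>\eta_i(s_{l-1},t)\big)\quad\text{and}\quad\lambda_i\sum_l(s_l-s_{l-1})\,\mathbb P\big(S^{(i)}\ge\eta_i(s_l,t)\big).$$
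These are Riemann sums of monotone functions. As the mesh tends to zero, they converge to the two integrals in (17).

Thus $\boldsymbol q$ is a normalized fluid solution with $\inf_{t\le\tau}|\boldsymbol q(t)|\ge\delta$. This contradicts the stability of the fluid model. ∎
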